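\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand*{\urf}{\bm{u}}
\newcommand*{\fro}{\mathsf{F}}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\eqr}{\epsilon_{\mathrm{qr}}}
\newcommand*{\epol}{\epsilon_{\mathrm{pol}}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Two-Stage Householder Orthogonalization with Many Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Block Krylov methods enlarge an orthonormal basis one block at a time, so
each orthogonalization step inherits the errors of the earlier ones.
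He and Shao proved that one step of two-stage Householder orthogonalization
is stable regardless of the conditioning of the input.
We show that this property does not survive iteration.
For both of their stable variants there are orthonormal inputs on which an
initial loss of orthogonality \(\delta\) is amplified, to first order in
\(\delta\), by a factor exponential in the number of blocks.
We then give a nested variant, with the same leading cost for tall matrices,
for which their stability theorem extends to any number of blocks.
Suppose that the auxiliary factorizations are backward stable, and that
\(\delta\) and the unit roundoff \(\urf\) are below an inverse polynomial in
the dimensions.
Then, for blocks of any rank, the final loss of orthogonality and the relative
residuals are at most \(2\delta+\delta^2\) plus a polynomial multiple
of~\(\urf\).
The coefficient \(2\) is already attained by a single step.
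\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let \(V\in\mathbb C^{n\times k_0}\) have a small loss of orthogonality
\(\delta=\norm{V^*V-I}\), and let blocks \(A_j\in\mathbb C^{n\times k_j}\),
\(j=1,\dotsc,p\), arrive one after another.
Write \(\ell_j=k_0+\dotsb+k_j\) and \(k=k_1+\dotsb+k_p\), and assume that
\(\ell_p\le n\).
Starting from \(V_0=V\), we want to compute
\begin{equation}
\label{eq:task}
A_j=V_{j-1}S_j+Q_jR_j,\qquad V_j=[V_{j-1},Q_j],
\end{equation}
so that \(V_j\) is numerically orthonormal.
The block \(Q_j\) must be delivered before \(A_{j+1}\) is known, and
\([V,A_1,\dotsc,A_p]\) may be rank deficient.
This is the situation in a block Arnoldi process.

He and Shao~\cite{HS2026} carry out one step of~\eqref{eq:task} with a
generalized Householder transformation built from the leading square block of
the current basis.
Their main result~\cite[Theorem~3]{HS2026} concerns \(p=1\).
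Up to dimensional factors it gives
\begin{equation}
\label{eq:HS}
\norm{\hat Q_1^*\hat Q_1-I},\
\frac{\norm{A_1-V\hat S_1-\hat Q_1\hat R_1}}{\norm{A_1}}
\lesssim\norm{T^{-1}}(\delta+\urf),
\qquad
\norm{V^*\hat Q_1}_\fro\lesssim\norm{T^{-1}}^{1/2}(\delta+\urf),
\end{equation}
where \(T\) is the kernel of the transformation.
Two of their variants keep \(T\) well conditioned for every input.
For \(p>1\) they repeat the step~\cite[Algorithm~4]{HS2026} and report good
accuracy in experiments.

The dependence on \(\delta\) in~\eqref{eq:HS} is harmless once, but applying
the bound \(p\) times produces a factor exponential in \(p\).
We prove that such a factor can really occur (Theorem~\ref{thm:bad}).
For example, with the recommended variant and blocks of ten columns, there is
an input with orthonormal columns for which the first-order amplification of
\(\delta\) exceeds \(4^p\).
At \(p=27\) this is larger than \(1/\urf\) in double precision.

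Our main result, Theorem~\ref{thm:main}, removes this growth.
We build the transformation from a fixed set of \(m\ge\ell_{p-1}\) rows, and
extend it at each step instead of recomputing it.
All three estimates in~\eqref{eq:HS} then extend to an arbitrary number of
blocks, and the coefficient of \(\delta\) does not depend on \(p\).
With backward stable auxiliary factorizations and a polar decomposition at the
start, the loss of orthogonality of the \emph{entire} basis and all relative
residuals are at most
\begin{equation}
\label{eq:summary}
\omega=2\delta+\delta^2
+O\bigl(\eqr+\sqrt{pkm}\,n\urf+p\sqrt k\,\epsilon\bigr),
\end{equation}
provided that \(\omega\le1/(4p)\).
Here \(\eqr\) is the error of one intra-block QR factorization, and
\(\epsilon\) is the error of computations with matrices of order at
most~\(m\).
No hypothesis is made on the blocks \(A_j\).

Section~\ref{sec:existing} reviews earlier methods.
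Section~\ref{sec:nested} explains how errors pass from one step to the next
and derives the nested algorithm, which is analyzed in
Section~\ref{sec:rounding}.
Section~\ref{sec:extension} treats the case where no suitable \(m\) is known
in advance.
The longer proofs are in the appendices.

We write \(\norm{\cdot}\) for the \(2\)-norm, mark computed quantities by
hats, and select submatrices as in MATLAB.
The symbol \(O(\cdot)\) hides only absolute constants.

\section{Existing approaches}
\label{sec:existing}

\subsection{Block Gram--Schmidt and Cholesky-QR}
Reorthogonalized block classical Gram--Schmidt (BCGS2) works directly with the
basis and needs four products with \(V_{j-1}\) or \(V_{j-1}^*\) per step.
Barlow and Smoktunowicz~\cite{BS2013} proved its stability under a condition
that excludes numerically rank deficient inputs.
The analyses of the one-synchronization variant of Carson and
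Ma~\cite{CM2024}, and of the block SVQB--Cholesky methods of Wang, Guo, and
Xie~\cite{WGX2026}, also restrict the conditioning of the input.

\subsection{Householder-QR with stored reflectors}
Ordinary Householder-QR is stable for every
input~\cite[Chapter~19]{Higham2002}, and it can be run
incrementally~\cite{Walker1988}.
It represents the basis by reflectors, so keeping the basis explicitly as well
requires a second tall array.
If \(V\) is given explicitly, its reflectors must first be computed or
reconstructed~\cite{BDGJKN2015}, at a cost of order \(nk_0^2\).
The framework of Dreier and Engwer~\cite{DE2022} also stores the basis in a
factored form.

\subsection{Two-stage Householder-QR}
The method of~\cite{HS2026} needs neither the second array nor this
preprocessing, and has the leading cost of BCGS2.
It rests on the block transformations of~\cite{BJ1974,Kaufman1987,SP1988},
written in basis--kernel form~\cite{SB1995}.
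We keep this structure.
We know of no earlier analysis of the method over several steps.

\section{Nested two-stage Householder-QR}
\label{sec:nested}

\subsection{Generalized Householder transformation}
\label{subsec:H}
Let \(X\), \(V\in\mathbb C^{n\times\ell}\) with \(X^*X=I\).
To the pair \((X,V)\) we attach
\[
W=X-V,\qquad T=I-V^*X,\qquad E=V^*V-I,\qquad H=I-WT^{-1}W^*,
\]
assuming that \(T\) is nonsingular.
Expanding the definitions gives
\begin{equation}
\label{eq:basic}
W^*X=T,\qquad V^*W=-(T+E),\qquad W^*W=T+T^*+E,
\end{equation}
and therefore
\begin{equation}
\label{eq:defect}
HX=V,\qquad H^*H-I=WT^{-*}ET^{-1}W^*.
\end{equation}
Since \(H\) is square, \(\norm{HH^*-I}=\norm{H^*H-I}\).
If \(\norm{T^{-1}}\le t\), then~\eqref{eq:basic} and~\eqref{eq:defect} imply
\begin{gather}
\max\bigl\{\norm{WT^{-1}}^2,\norm{WT^{-*}}^2\bigr\}\le2t+t^2\norm E,
\label{eq:WT}\\
\norm E\le\norm{HH^*-I}\le2t\norm E+t^2\norm E^2.
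\label{eq:EH}
\end{gather}
These facts are essentially~\cite[Theorem~1 and Lemma~1]{HS2026}.

Let \([X,X_\perp]\) be unitary.
A two-stage step factors \(X_\perp^*H^*A=\underline QR\) and returns \(Q=HC\),
where \(C=X_\perp\underline Q\).
Its effect on an inherited error \(E\) can be described exactly.

\begin{lemma}
\label{lem:propagate}
Let \(C^*C=I\), \(X^*C=0\), and \(Q=HC\).
Then
\[
[V,Q]^*[V,Q]-I=[I,Z]^*E\,[I,Z],
\qquad\text{where}\quad Z=T^{-1}W^*C=-T^{-*}X^*Q.
\]
\end{lemma}

\begin{proof}
We have \([V,Q]=H[X,C]\) and \(T^{-1}W^*[X,C]=[I,Z]\), so~\eqref{eq:defect}
gives the first identity.
Multiplying \(Q=C-WZ\) by \(X^*\) gives \(X^*Q=-T^*Z\).
\end{proof}

\subsection{Choices of \(X\)}
\label{subsec:choices}

\paragraph{Choices based on the square block}
He and Shao take \(X=[P^*,0]^*\), with a unitary \(P\) of order \(\ell\).
Their first choice is a diagonal \(P\), which they show can be inaccurate in a
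single step.
In the other two, \(-P\) is the unitary factor of \(V_{1:\ell,:}\) in the QR
factorization with nonnegative diagonal, or in the polar decomposition.
We call these the \emph{QR choice} and the \emph{polar choice}.
Both control each matrix \([I,Z]\) in Lemma~\ref{lem:propagate}.
Neither controls the product of these matrices over successive steps.

\begin{theorem}
\label{thm:bad}
Given a real matrix \([A_0,\dotsc,A_p]\) with orthonormal columns, put
\(V=\sqrt{1+\delta}\,A_0\).
Process \(A_1,\dotsc,A_p\) in exact arithmetic, choosing \(P\) anew at every
step as in~\cite[Algorithm~4]{HS2026}, and let
\[
\mu_p=\lim_{\delta\to0^+}\norm{V_p^*V_p-I}/\delta.
\]
\begin{enumerate}
\item[(i)] For the QR choice and any \(b\ge3\), \(0<a<1\), and \(p\ge1\),
there is such a matrix, with blocks of width \(b\) and \(n=(p+1)b+1\), for
which
\[
\mu_p\ge\Bigl(b\,\frac{1-a}{1+a}-(1-a^b)^2\Bigr)^p.
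\]
\item[(ii)] For the polar choice and any even \(p\), there is such a matrix,
with blocks of width one and \(n=2(p+1)\), for which \(\mu_p\ge1.05^{p/2}\).
\end{enumerate}
\end{theorem}

The matrices are constructed in Appendix~\ref{sec:bad}.
The base in~(i) tends to \(b-1\) as \(a\to0\), and exceeds \(4\) for \(b=10\)
and \(a=1/3\).
The theorem is a first-order, worst-case statement, and does not conflict with
the one-step bound or the experiments of~\cite{HS2026}.
However, exact arithmetic obeys the standard rounding model for every
\(\urf\), in particular for \(\urf=\delta\).
Hence, in that model, neither choice admits a bound
\(\mathrm{poly}(n)(\delta+\urf)\) valid for all \(p\) and all sufficiently
small \(\delta\) and \(\urf\).

\paragraph{The nested choice}
Let \(X_j\) be the matrix paired with \(V_j\), and let \(Z_j\) be the matrix
\(Z\) of step \(j\).
Suppose that \(X_j=[X_{j-1},X_j']\) for every \(j\).
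Then \([I,Z_j]=T_{j-1}^{-*}[I,0]T_j^*\), and the product telescopes:
\[
[I,Z_1][I,Z_2]\dotsm[I,Z_j]=T_0^{-*}[I,0]T_j^*.
\]
It remains to keep \(T_j\) well conditioned.
For this we require
\begin{equation}
\label{eq:nested}
V_{j-1}^*X_j'=0,\qquad -Q_j^*X_j'\ \text{Hermitian positive semidefinite}.
\end{equation}
Then \(T_j\) is block lower triangular and grows by bordering, much like the
triangular factor of a compact WY representation~\cite{SV1989}.

To satisfy~\eqref{eq:nested} cheaply, we fix \(m\) with
\(\ell_{p-1}\le m\le n\) and let every \(X_j\) vanish below row \(m\).
We obtain \(X_j\) from a QR factorization of \((V_j)_{1:m,:}\), which only
receives new columns and never new rows.
Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[!tb]
\caption{Nested two-stage Householder-QR.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A numerically orthonormal \(V\), blocks \(A_1,\dotsc,A_p\), and an
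integer \(m\) with \(\ell_{p-1}\le m\le n\).
\ENSURE Matrices \(Q_j\), \(R_j\), and \(S_j\) as in~\eqref{eq:task}.
\STATE Choose a unitary \(P\) of order \(m\) with
\(P^*V_{1:m,:}=[N_0^*,0]^*\), where \(N_0\) has order \(k_0\) and \(I-N_0\) is
nonsingular.
\label{line:start}
\STATE \(G\gets\diag(P,I_{n-m})\), \(T\gets I-N_0^*\),
\(W\gets G_{:,1:k_0}-V\).
\FOR{\(j=1\) \textbf{to} \(p\)}
\STATE \([S_j^*,B^*]^*\gets G^*(A_j-WT^{-*}W^*A_j)\), where \(S_j\) has
\(\ell_{j-1}\) rows.
\label{line:project}
\STATE Factor \(B=\underline QR_j\) by a thin QR factorization.
\label{line:qr}
\STATE \(C\gets G\,[0,\underline Q^*]^*\), \(Q_j\gets C-WT^{-1}W^*C\).
\label{line:back}
\IF{\(j<p\)}
\STATE \([N_1^*,N_2^*]^*\gets(G^*Q_j)_{1:m,:}\), where \(N_1\) has
\(\ell_{j-1}\) rows.
\STATE Factor \(N_2=-\Omega\,[M,0]^*\), with \(\Omega\) unitary and \(M\)
Hermitian positive semidefinite of order \(k_j\).
\label{line:polar}
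\STATE \(G\gets G\diag(I_{\ell_{j-1}},\Omega,I_{n-m})\).
\STATE \(T\gets\begin{bmatrix}T&0\\-N_1^*&I+M\end{bmatrix}\),
\(W\gets[W,\ G_{:,\ell_{j-1}+1:\ell_j}-Q_j]\).
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Products are evaluated from right to left.
Line~\ref{line:polar} consists of a Householder-QR factorization of \(N_2\)
followed by a polar decomposition of the triangular factor.
The same procedure, applied to \(V_{1:m,:}\), can be used in
line~\ref{line:start}.
We call this the \emph{polar start}.
For \(p=1\) and \(m=k_0\), Algorithm~\ref{alg:main} is
exactly~\cite[Algorithm~1]{HS2026}.

Each step needs four products with \(W\) or \(W^*\) and one intra-block QR
factorization, as in~\cite{HS2026}.
With \(G\) in factored form, the work on small matrices totals
\(O(m\ell_p^2)\), whereas refactoring the square block costs a multiple of
\(\ell_{j-1}^3\) at every step.
Below row \(m\), the matrix \(W\) is the negative of the current basis.
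Thus only \(O(m^2)\) numbers are stored besides the output and the workspace
for one block.

\section{Rounding error analysis}
\label{sec:rounding}

We work in the standard model of floating-point arithmetic, with unit roundoff
\(\urf\) and without overflow or underflow.
Complex arithmetic affects only the constants~\cite[Section~3.6]{Higham2002}.
Let \(\hat V_j=[V,\hat Q_1,\dotsc,\hat Q_j]\), and let \(\hat W_j\) and
\(\hat T_j\) be the computed matrices used in step \(j+1\).
The following assumptions adapt those of~\cite{HS2026}.

\begin{assumption}
\label{assump:qr}
The factors computed in line~\ref{line:qr} satisfy
\(\norm{\underline{\hat Q}^*\underline{\hat Q}-I}\le\eqr\) and
\(\norm{\hat B-\underline{\hat Q}\hat R_j}\le\eqr\norm{\hat B}\).
\end{assumption}

The next two assumptions involve a number \(\epsilon\ge m^{3/2}\urf\).
They are required for \(0\le j<p\), and only as long as
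\(\norm{\hat V_j}\le3\).

\begin{assumption}
\label{assump:G}
There is an exactly unitary \(G_j\), acting only on the first \(m\)
coordinates, with the following properties.
Here \(X_j=(G_j)_{:,1:\ell_j}\).
\begin{enumerate}
\item[(a)] If \(j\ge1\), the leading columns of \(X_j\) form \(X_{j-1}\).
\item[(b)]
\(\norm{(\hat V_j-X_j(I-\hat T_j^*))_{1:m,:}}\le\epsilon\) and
\(\norm{\hat W_j-(X_j-\hat V_j)}\le\epsilon\).
\item[(c)] The products \(G_jx\) and \(G_j^*x\) are computed with errors at
most \(\epsilon\norm x\).
\item[(d)] If \(j\ge1\), the last diagonal block of \(\hat T_j\) has an
inverse of norm at most \(1+\epsilon\).
With the polar start, so does \(\hat T_0\).
\end{enumerate}
\end{assumption}

\begin{assumption}
\label{assump:solve}
Each linear system with the matrix \(\hat T_j\) or \(\hat T_j^*\) is solved
with a backward error of norm at most \(\epsilon\) in that matrix.
\end{assumption}

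Appendix~\ref{sec:assump} shows that standard building blocks satisfy these
assumptions, with \(\eqr/\urf\) and \(\epsilon/\urf\) polynomial in the
dimensions.

A bound for \(\norm{E_j}\) in terms of \(\norm{E_{j-1}}\) loses a factor at
every step.
We therefore follow the matrix \(H_jH_j^*\), which changes \emph{additively}
under a nested extension.
The next theorem assumes nothing about the orthogonality of \([V,Q]\), so it
applies to computed bases.

\begin{theorem}
\label{thm:update}
Let \((X,V)\) be as in Section~\ref{subsec:H}.
Let \(X'\) and \(Q\) have the same size, and suppose that \([X,X']\) has
orthonormal columns, \(V^*X'=0\), and \(T'=I-Q^*X'\) is nonsingular.
Define
\begin{gather*}
\bar Z=-T^{-*}X^*Q,\qquad \bar C=Q+W\bar Z,\\
J=Q-H\bar C,\qquad K=\bar C^*\bar C-I,\qquad L=(X'-Q)T'^{-1}.
\end{gather*}
Then the matrices \(T_+\) and \(H_+\) of the pair \(([X,X'],[V,Q])\) satisfy
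\begin{gather}
T_+^{-1}=\begin{bmatrix}T^{-1}&0\\-T'^{-1}\bar Z^*&T'^{-1}\end{bmatrix},
\label{eq:Tinv}\\
H_+H_+^*-HH^*=LKL^*-LJ^*-JL^*.
\label{eq:update}
\end{gather}
\end{theorem}

\begin{proof}
The matrix \(T_+\) is block lower triangular, with diagonal blocks \(T\) and
\(T'\) and off-diagonal block \(-Q^*X=\bar Z^*T\).
This gives~\eqref{eq:Tinv}, and hence
\[
H_+=H-L(X'-Q-W\bar Z)^*=H-LY^*,\qquad Y=X'-\bar C.
\]
From \(W^*X'=0\) we get \(HX'=X'\) and \(\bar C^*X'=Q^*X'=I-T'\).
Consequently,
\[
HY=X'-Q+J=LT'+J,\qquad Y^*Y=T'+T'^*+K.
\]
Insert these expressions into
\(H_+H_+^*=HH^*-(HY)L^*-L(HY)^*+L(Y^*Y)L^*\).
The terms \(LT'L^*\) and \(LT'^*L^*\) cancel, which leaves~\eqref{eq:update}.
\end{proof}

If \(Q\) comes from an exact two-stage step, then \(\bar C=C\) by
Lemma~\ref{lem:propagate}, and \(J\) and \(K\) vanish whatever the size
of~\(E\).
They therefore measure only the rounding errors of the current step.
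To control~\eqref{eq:Tinv} we use the following estimate.

\begin{lemma}
\label{lem:Z}
Let \((X,V)\) be as in Section~\ref{subsec:H}.
If \(\norm{T^{-1}}\le t\) and \(\norm{[V,Q]}^2\le1+\theta\) with
\(\theta\ge0\), then \(\bar Z=-T^{-*}X^*Q\) satisfies
\(1+\norm{\bar Z}^2\le2t+\theta t^2\).
\end{lemma}

\begin{proof}
Since \(X^*[V,Q]=[I-T^*,-T^*\bar Z]\), we have
\((I-T^*)(I-T)+T^*\bar Z\bar Z^*T\preceq(1+\theta)I\).
Subtract \(I-T-T^*\), and multiply by \(T^{-*}\) on the left and by \(T^{-1}\)
on the right.
The result is
\(I+\bar Z\bar Z^*\preceq T^{-1}+T^{-*}+\theta\,T^{-*}T^{-1}\).
\end{proof}

We can now state the main theorem, which is proved in
Appendix~\ref{sec:proof}.

\begin{theorem}
\label{thm:main}
There is an absolute constant \(c\ge4\) with the following property.
Let Assumptions~\ref{assump:qr}--\ref{assump:solve} hold, let \(\hat T_0\) be
nonsingular, and define
\begin{align*}
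\delta&=\norm{V^*V-I},\\
\kappa_0&=\max\{1,\norm{\hat T_0^{-1}}\},\qquad\kappa=\kappa_0+2(p-1),\\
\sigma&=\sqrt m\,n\urf+\sqrt\kappa\,\epsilon,\qquad
\tau=\eqr+\sqrt{\kappa k}\,\sigma,\\
\omega&=2\kappa_0\delta+\kappa_0^2\delta^2+c\tau.
\end{align*}
Suppose that \(\omega\le1/4\) and, if \(p\ge2\), that \(\kappa\omega\le1\).
Then, for arbitrary blocks \(A_1,\dotsc,A_p\), Algorithm~\ref{alg:main}
produces kernels with \(\norm{\hat T_j^{-1}}\le\kappa_0+2j\) for
\(0\le j<p\), and \(\hat Q=[\hat Q_1,\dotsc,\hat Q_p]\) satisfies
\begin{align}
\norm{[V,\hat Q]^*[V,\hat Q]-I}&\le\omega,
\label{eq:orth}\\
\norm{V^*\hat Q}_\fro&\le\sqrt k\,\bigl(2\sqrt{\kappa_0}\,\delta+c\sigma\bigr),
\label{eq:cross}\\
\norm{A_j-\hat V_{j-1}\hat S_j-\hat Q_j\hat R_j}&\le\omega\norm{A_j},
\qquad j=1,\dotsc,p.
\label{eq:res}
\end{align}
\end{theorem}

\begin{remark}
With the polar start, \(\kappa_0\le1+\epsilon\) and \(\kappa\le2p\), which
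gives~\eqref{eq:summary}.
Since the blocks are arbitrary, \(A_j\) may depend on everything computed
before it.
\end{remark}

\begin{remark}
For \(p=1\) and \(m=k_0\) we recover the orders in~\eqref{eq:HS}, for any
choice of \(P\) with \(\omega\le1/4\).
The coefficient \(2\kappa_0\) of \(\delta\) in~\eqref{eq:orth} covers the whole
Gram matrix after \(p\) steps.
The coefficient in~\cite[Theorem~3]{HS2026} is at least \(8\norm{T^{-1}}\),
for the new diagonal block after one step.
On the other hand, the constants in~\cite{HS2026} are explicit, and we have
not evaluated~\(c\).
\end{remark}

\begin{remark}
The coefficient \(2\kappa_0\) cannot be reduced.
Take \(n=2\), \(p=m=k_0=k_1=1\), \(P=1\), and
\(V=\sqrt{1+\delta}\,[\cos\alpha,\sin\alpha]^*\) with \(0<\alpha\le\pi/2\).
In exact arithmetic, Lemma~\ref{lem:propagate} gives the loss of orthogonality
\((1+\lvert Z\rvert^2)\delta\).
As \(\delta\to0\), both \(1+\lvert Z\rvert^2\) and \(2\kappa_0\) tend to
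\(2/(1-\cos\alpha)\).
The case \(\alpha=\pi/2\) is a polar start.
\end{remark}

\section{Extension to bases of unknown size}
\label{sec:extension}

Algorithm~\ref{alg:main} does not need to know \(p\), because its update can
wait until another block arrives.
It does need \(m\).
In a restarted Krylov method one can take the maximal size of the basis.

If no such bound is available, we work in phases.
A phase that begins with \(\ell\) columns runs Algorithm~\ref{alg:main} with
\(m=\min\{n,2\ell\}\) and the polar start, and ends as soon as the basis has
more than \(m\) columns.
Starting a phase involves only the first \(m\) rows, and all starts together
cost \(O(\ell_p^3)\) operations.

\begin{corollary}
Let Assumptions~\ref{assump:qr}--\ref{assump:solve} hold in every phase, and
let \(\bar\tau\) bound the quantity \(\tau\) of every phase.
If
\[
\bar\omega=3(\ell_p/k_0)^2(\delta+c\bar\tau)\le\frac1{2\ell_p},
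\]
then~\eqref{eq:orth} and~\eqref{eq:res} hold for the whole run, with
\(\bar\omega\) in place of \(\omega\).
\end{corollary}

\begin{proof}
The basis at least doubles in every phase but the last.
So the number \(q\) of phases is at most \(1+\log_2(\ell_p/k_0)\), and
\(3^q\le3(\ell_p/k_0)^2\).
Put \(\delta_0=\delta\) and \(\delta_i=3\delta_{i-1}+c\bar\tau\).
Then \(\delta_i\le3^i(\delta+c\bar\tau)\le\bar\omega\le1/4\) for \(i\le q\).
Suppose that phase \(i\) begins with a loss of orthogonality at most
\(\delta_{i-1}\).
In this phase \(\kappa_0\le1+\epsilon\le17/16\) and \(\kappa\le2\ell_p\).
Hence \(\omega\le\delta_i\) and \(\kappa\omega\le1\), and
Theorem~\ref{thm:main} completes the induction.
\end{proof}

\section{Conclusion}
A two-stage Householder step with a well-conditioned kernel is stable, yet a
sequence of such steps can amplify errors exponentially.
Nesting the transformations prevents this without changing the leading cost
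for tall matrices.
Under the hypotheses of Theorem~\ref{thm:main} and with the polar start, the
inherited error is at most doubled to first order over the entire run, and
rounding errors accumulate polynomially for blocks of any rank.
We do not claim that the dimensional factors in the rounding term are optimal.
The results are theoretical and concern the Euclidean inner product.
Timings and an analysis for non-standard inner products remain to be done.

\appendix
\section*{Appendix}
\section{The matrices in Theorem~\ref{thm:bad}}
\label{sec:bad}

In both constructions, the leading square block of \([A_0,\dotsc,A_j]\) is
nonsingular for every~\(j\).
Its unitary factors are therefore unique and continuous under perturbation.
Changing signs of basis columns changes the same signs in \(P\) and leaves
\(H\) unchanged, so we may normalize every \(R_j\) to have a positive diagonal.
Then \(Q_j=A_j\) and \(R_j=I\) when \(\delta=0\), and by induction all
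quantities are continuous at \(\delta=0\).
Since \(E_0=\delta I\), Lemma~\ref{lem:propagate} yields
\begin{equation}
\label{eq:F}
\mu_p=\norm{F_p}^2,\qquad F_0=I,\qquad F_j=[F_{j-1},F_{j-1}Z_j],
\end{equation}
where \(Z_j=-T_{j-1}^{-*}X_{j-1}^*A_j\) is evaluated at \(\delta=0\).
We set \(\delta=0\) from now on.

\subsection{The QR choice}
Put \(s=\sqrt{1-a^2}\).
Define an upper triangular \(U\in\mathbb R^{b\times b}\) and
\(d\), \(z\in\mathbb R^b\) by
\[
U_{i,i}=a,\qquad U_{i,r}=-s^2a^{r-i-1}\quad(r>i),\qquad
d_i=sa^{b-i},\qquad z_i=\frac s{1+a}.
\]
In row \(i\) of \([U,d]\), the entries after position \(i\) have squared norm
\(s^2\).
For \(r>i\), the entries after position \(r\) are \(a^{r-i}\) times those in
row \(r\), so these two rows have inner product \(aU_{i,r}+a^{r-i}s^2=0\).
Thus \([U,d]\) has orthonormal rows.
Summing geometric series gives \((I+U)z=d\), \(\norm d^2=1-a^{2b}\), and
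\(d^*z=1-a^b\).
Hence \(\lambda=\norm{Uz}=\norm{d-z}>0\) satisfies
\[
\lambda^2=b\,\frac{1-a}{1+a}-(1-a^b)^2.
\]
Let \(\Theta\) be an orthogonal matrix with first row \((Uz)^*/\lambda\).
The first row \(h^*\) of \(\Theta U\) then satisfies \(h^*z=\lambda\).
Add a last row to \(\Theta[U,d]\) to obtain an orthogonal matrix \(\Phi\) of
order \(b+1\).
With \(g_{-1}=e_1\), define
\[
[A_j,g_j]=[g_{j-1},e_{jb+2},\dotsc,e_{jb+b+1}]\,\Phi,\qquad j=0,\dotsc,p.
\]

By induction, \([V_j,g_j]\) is an orthonormal basis of the span of
\(e_1,\dotsc,e_{\ell_j+1}\), where \(\ell_j=(j+1)b\).
Put \(Y_j=[g_{j-1},e_{jb+2},\dotsc,e_{jb+b}]\,\Theta\), and let \(V_{-1}\) be
empty.
Then \([V_{j-1},Y_j]\) is an orthonormal basis of the span of
\(e_1,\dotsc,e_{\ell_j}\).
In the first \(\ell_j\) rows, \(A_j\), \(g_j\), and \(A_{j+1}\) agree with
\(Y_jU\), \(Y_jd\), and \(Y_jdh^*\), respectively.
The leading square block of \(V_j\) therefore has the triangular factor
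\(\diag(I,U)\), and
\[
X_j=-[V_{j-1},Y_j],\qquad T_j^*=\diag(2I,I+U),\qquad
Z_{j+1}=\begin{bmatrix}0\\zh^*\end{bmatrix}.
\]
By~\eqref{eq:F}, the last block of \(F_p\) is \((zh^*)^p\), which has the
eigenvalue \(\lambda^p\).
Hence \(\mu_p\ge\lambda^{2p}\), proving~(i).

\subsection{The polar choice}
We first construct a matrix of order three.
Let
\[
t=\frac1{100},\quad\gamma=t^2,\quad s_1=t,\quad s_2=\frac23,\quad
y=\frac1{\sqrt{27}}\begin{bmatrix}5\\1\\1\end{bmatrix},\quad
\Theta=\begin{bmatrix}t&\sqrt{1-t^2}\\-\sqrt{1-t^2}&t\end{bmatrix}.
\]
Let \(v\) be the unit vector with \(v_i=\gamma y_i/s_i\) for \(i=1,2\) and
\(v_3>0\).
Define
\[
\nu=\frac{\gamma v-[s_1y_1,s_2y_2,0]^*}{y_3},\qquad
N=\diag(\Theta,1)
\begin{bmatrix}s_1&0&\nu_1\\0&s_2&\nu_2\\0&0&\nu_3\end{bmatrix},\qquad
w=\diag(\Theta,1)\,v.
\]
Then \(N_{1,1}=\gamma\) and \(Ny=\gamma w\).
The first two entries of \(N^*w\) are \(\gamma y_1\) and \(\gamma y_2\), and
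\(y^*N^*w=\gamma\), so \(N^*w=\gamma y\).
All leading principal submatrices of \(N\) are nonsingular.
From \(\lvert\nu_1\rvert\le5t\), \(\lvert\nu_2\rvert\le2/3\), and
\(0<\nu_3\le\sqrt{27}\,t^2\) we get
\(\norm N_\fro^2\le8/9+26t^2+27t^4<1\).

Suppose that \(M\) is a square contraction with nonsingular leading principal
submatrices, and that unit vectors \(\xi\), \(\eta\) satisfy
\(M\xi=\gamma\eta\) and \(M^*\eta=\gamma\xi\).
Initially \(M=\gamma\) and \(\xi=\eta=1\).
Set
\[
M_+=\begin{bmatrix}M&\eta N_{1,2:3}\\N_{2:3,1}\xi^*&N_{2:3,2:3}\end{bmatrix},
\qquad
\xi_+=\begin{bmatrix}y_1\xi\\y_2\\y_3\end{bmatrix},\qquad
\eta_+=\begin{bmatrix}w_1\eta\\w_2\\w_3\end{bmatrix}.
\]
In orthonormal bases ending with \(\xi\) and \(\eta\), the matrix \(M\) becomes
\(\diag(M',\gamma)\).
Its two successive borderings become \(\diag(M',N_{1:2,1:2})\) and
\(\diag(M',N)\).
Thus \((M_+,\xi_+,\eta_+)\) has the same properties as \((M,\xi,\eta)\).
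After \(p/2\) extensions we have a matrix \(M\) of order \(p+1\), and we take
\[
[A_0,\dotsc,A_p]=\begin{bmatrix}M\\(I-M^*M)^{1/2}\end{bmatrix}.
\]

The polar decomposition respects direct sums and orthogonal changes of bases.
The two vectors \(Z\) belonging to one extension can therefore be computed
from \(N\).
Since \(N_{1:2,1:2}=\Theta\diag(s_1,s_2)\) is a polar decomposition, they are
\[
\beta\xi\quad\text{and}\quad\begin{bmatrix}\zeta_1\xi\\\zeta_2\end{bmatrix},
\qquad\text{where}\quad
\beta=\frac{s_2\sqrt{1-t^2}}{1+t^2}\ge\frac{s_2}{1+t},\qquad
\zeta_i=\frac{\nu_i}{1+s_i}.
\]
By~\eqref{eq:F}, one extension replaces the row vector \(F\) by
\(F_+=[F,\ \beta F\xi,\ (\zeta_1+\beta\zeta_2)F\xi]\).
For \(i=1,2\) we have
\(y_i+\zeta_iy_3=y_i(1+\gamma^2/s_i)/(1+s_i)\ge y_i/(1+s_i)\).
It follows that
\[
\frac{F_+\xi_+}{F\xi}=(y_1+\zeta_1y_3)+\beta(y_2+\zeta_2y_3)
\ge\frac{5+2/5}{1.01\sqrt{27}}>\sqrt{1.05}.
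\]
Initially \(F\xi=1\).
Hence \(\norm{F_p}^2\ge1.05^{p/2}\), proving~(ii).\qed

\section{Validity of the assumptions}
\label{sec:assump}

We use two standard results~\cite[Lemma~19.3 and Theorem~19.4]{Higham2002}.
First, Householder-QR of an \(m\times\ell\) matrix computes the exact
triangular factor of a matrix whose columns have relative perturbations
\(O(m\ell\urf)\).
The corresponding unitary factor is a product of \(\ell\) exact reflectors, of
which the \(i\)th depends only on the first \(i\) columns.
Second, the stored reflectors apply this product, or its adjoint, to a vector
with relative error \(O(m\ell\urf)\).
Both results require \(m\ell\urf\) to be small, and neither involves the rank.

\paragraph{Assumption~\ref{assump:qr}}
For Householder-QR, these results give \(\eqr=O(n\urf\max_jk_j^{3/2})\).

\paragraph{Assumption~\ref{assump:G}}
Consider the polar start.
The polar factor of block \(i\) acts on the coordinates of that block, while
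later reflectors act on later coordinates.
We may therefore store \(G=\Gamma\diag(P_0,\dotsc,P_j,I)\), where \(\Gamma\) is
the product of the reflectors.
These are precisely the reflectors of a left-looking Householder-QR
factorization of \((\hat V_j)_{1:m,:}\).
Let \(\hat U\) be its computed triangular factor.

Suppose that the polar decompositions of the diagonal blocks \(\hat U_{ii}\)
are backward stable, as they are when formed from a backward stable SVD.
This means that there are a unitary \(P_i\) and a Hermitian positive
semidefinite \(M_i\) with
\[
\max\bigl\{\norm{\hat P_i-P_i},\ \norm{\hat M_i-M_i},\
\norm{\hat U_{ii}+P_iM_i}\bigr\}\le\epol,
\]
where \(\epol/\urf\) is polynomial in the block sizes.
Define \(G_j\) from the exact reflectors and the \(P_i\).
Then~(a) holds.
The matrix \(I-\hat T_j^*\) equals \(\diag(P_0,\dotsc,P_j)^*\hat U\) up to
\(O(m^2\urf+\epol)\).
Together with the two quoted results, this gives~(b) and~(c) with
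\[
\epsilon=O(m^{5/2}\urf+\epol).
\]
Each diagonal block of \(\hat T_j\) is within \(O(\urf+\epol)\) of
\(I+M_i\succeq I\), which gives~(d).

\paragraph{Assumption~\ref{assump:solve}}
Use block substitution, with Cholesky factorizations of the diagonal blocks.
The backward error is \(O(m\urf)\) entrywise, in the relative sense, outside
these blocks, and \(O(m^2\urf)\) in norm inside
them~\cite[Chapters~8 and~10]{Higham2002}.
Its norm is thus \(O(m^2\urf)\).

\paragraph{The case \(p=1\), \(m=k_0\)}
For any numerically unitary \(P\), form \(G_0\) from the unitary polar factor
of \(P\).
Then Assumptions~2 and~3 of~\cite{HS2026} imply ours, with
\(\epsilon=O(\norm{P^*P-I}+\epsilon_T+\epsilon_{\mathrm{sv}}+k_0^{3/2}\urf)\)
in the notation of that paper.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Put \(\omega_0=2\kappa_0\delta+\kappa_0^2\delta^2\) and
\(\rho=\sqrt\kappa\,\sigma\).
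The hypotheses imply
\[
\kappa_0\delta\le\frac18,\qquad
\kappa\epsilon\le\rho\le\tau\le\frac1{4c}\le\frac1{16}.
\]
The constants in \(O(\cdot)\) below do not depend on \(c\) or on the step
number.
We finitely often require \(c\) to exceed such a constant.

\paragraph{Reference matrices}
For \(j<p\), as long as \(\norm{\hat V_j}\le3\), let \(\tilde V_j\) be
\(\hat V_j\) with its first \(m\) rows replaced by those of
\(X_j(I-\hat T_j^*)\).
The matrix \(\hat T_j^*\) is block upper triangular with leading block
\(\hat T_{j-1}^*\), and \(X_j=[X_{j-1},X_j']\).
Therefore
\[
\tilde V_j=[\tilde V_{j-1},\tilde Q_j],\qquad
\tilde V_{j-1}^*X_j'=0,\qquad
\norm{\tilde V_j-\hat V_j}\le\epsilon.
\]
In this appendix, \(W_j\), \(T_j\), \(E_j\), and \(H_j\) are the exact matrices
of the pair \((X_j,\tilde V_j)\).
By construction, \(T_j=\hat T_j\) and \(\norm{\hat W_j-W_j}\le2\epsilon\).

The algorithm does not produce \(X_p'\).
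For the analysis, set \(\tilde Q_p=\hat Q_p\), append \(k_p\) zero rows to all
tall matrices, and let \(X_p'\) consist of the new coordinate vectors.
This padding is familiar from the analysis of modified
Gram--Schmidt~\cite{BP1992}.
It replaces \(H_j\) by \(\diag(H_j,I)\) for \(j<p\), and gives \(T_p'=I\).
Theorem~\ref{thm:update} thus applies to every step, with
\(\norm{T_j'^{-1}}\le1+\epsilon\).

We shall prove by induction that
\begin{equation}
\label{eq:induction}
\norm{H_jH_j^*-I}\le\omega,\qquad
\norm{T_j^{-1}}\le\kappa_0+2j,\qquad
\kappa\norm{E_j}\le1
\end{equation}
for \(0\le j<p\).
By~\eqref{eq:WT} and~\eqref{eq:EH}, these inequalities imply
\begin{equation}
\label{eq:sizes}
\norm{H_j},\ \norm{\tilde V_j}\le\sqrt{5/4},\qquad\norm{W_j}\le3,\qquad
\norm{W_jT_j^{-1}},\ \norm{W_jT_j^{-*}}\le\sqrt{3\kappa}.
\end{equation}
The local estimate we need is a variant of~\cite[Lemma~3]{HS2026}.

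\begin{lemma}
\label{lem:local}
Suppose that~\eqref{eq:induction} holds for some \(j<p\), and omit this index.
Let \(\hat y\) be the computed value of \(x-\hat W\hat T^{-1}\hat W^*x\).
Then there are vectors \(z\), \(f\), and \(g\) with
\[
Tz=W^*x+f,\qquad\hat y=x-Wz+g,\qquad\norm f+\norm g=O(\sigma)\norm x.
\]
In particular, \(\norm{\hat y-Hx}=O(\rho)\norm x\).
The same holds with \(T^*\) and \(H^*\) in place of \(T\) and~\(H\).
\end{lemma}

\begin{proof}
Since \(\norm{\hat W}_\fro=O(\sqrt m)\), the computed product \(\hat W^*x\)
differs from \(W^*x\) by \(O(\sqrt m\,n\urf+\epsilon)\norm x\).
Let \(z\) be the computed solution of the linear system.
By Assumption~\ref{assump:solve},
\(\norm f\le O(\sigma)\norm x+\epsilon\norm z\).
Now \(z=T^{-1}W^*x+T^{-1}f\), so
\[
\norm z\le\bigl(\sqrt{3\kappa}+O(\kappa\sigma)\bigr)\norm x
+\kappa\epsilon\norm z.
\]
As \(\kappa\sigma\le\sqrt\kappa\) and \(\kappa\epsilon\le1/16\), we obtain
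\(\norm z=O(\sqrt\kappa)\norm x\), and then \(\norm f=O(\sigma)\norm x\).
Because \(\epsilon\ge m^{3/2}\urf\), the remaining product and subtraction give
\(\norm g=O(\epsilon)(\norm x+\norm z)=O(\sigma)\norm x\).
Finally, \(\hat y-Hx=g-WT^{-1}f\).
The bounds~\eqref{eq:sizes} are symmetric in \(T\) and \(T^*\), so the argument
also covers \(H^*\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The start.}
We have \(\norm V^2\le9/8\), so \(\tilde V_0\) is defined and
\(\norm{E_0}\le\delta+3\epsilon\).
By~\eqref{eq:EH},
\begin{equation}
\label{eq:start}
\norm{H_0H_0^*-I}\le\omega_0+O(\kappa_0\epsilon)\le\omega_0+O(\tau),
\end{equation}
which is at most \(\omega\) for large \(c\).
If \(p\ge2\), then \(\kappa\norm{E_0}\le\kappa\omega\le1\).
If \(p=1\), then \(\kappa\norm{E_0}\le\kappa_0\delta+3\kappa\epsilon<1\).
This proves~\eqref{eq:induction} for \(j=0\).

\emph{The errors of one step.}
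Let \(1\le j\le p\), and assume~\eqref{eq:induction} for all smaller indices.
Write \(G\), \(X\), \(\tilde V\), \(W\), \(T\), \(E\), \(H\) for the matrices
with index \(j-1\).
Let \(C=G[0,\underline{\hat Q}^*]^*\) be the exact product.
Then \(X^*C=0\) and \(\norm{C^*C-I}\le\eqr\), and the computed \(C\) has
columnwise errors \(O(\epsilon)\).
Applying Lemma~\ref{lem:local} to each column in line~\ref{line:back} gives
\begin{equation}
\label{eq:QHC}
\norm{\hat Q_j-HC}_\fro=O(\sqrt{k_j}\,\rho).
\end{equation}
Thus \(\norm{\hat V_j}\le\norm H\norm{[X,C]}+O(\tau)\le3\) for large \(c\).
So \(\tilde Q_j\) is defined, and its columns are within \(\epsilon\) of those
of \(\hat Q_j\).
In particular,~\eqref{eq:QHC} also holds for \(\tilde Q_j\).
Absorbing these \(O(\epsilon)\) differences into the errors of
Lemma~\ref{lem:local}, we find matrices \(Z\), \(\Delta_1\), \(\Delta_2\) with
\begin{equation}
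\label{eq:model}
TZ=W^*C+\Delta_1,\qquad\tilde Q_j=C-WZ+\Delta_2,\qquad
\norm{\Delta_1}_\fro+\norm{\Delta_2}_\fro=O(\sqrt{k_j}\,\sigma).
\end{equation}
Since \(X^*C=0\) and \(X^*W=T^*\), the matrices of Theorem~\ref{thm:update}
are
\begin{equation}
\label{eq:bars}
\bar Z_j=Z-T^{-*}X^*\Delta_2,\qquad
\bar C_j=C+(I-WT^{-*}X^*)\Delta_2.
\end{equation}
By~\eqref{eq:sizes}, \(\norm{\bar C_j-C}_\fro=O(\sqrt{k_j}\,\rho)\).
Together with \(J_j=(\tilde Q_j-HC)-H(\bar C_j-C)\), this shows that
\begin{equation}
\label{eq:JK}
\norm{J_j}_\fro=O(\sqrt{k_j}\,\rho),\qquad\norm{K_j}=O(\tau).
\end{equation}

\emph{Summation.}
Put \(\mathcal J=[J_1,\dotsc,J_j]\), \(\mathcal K=\diag(K_1,\dotsc,K_j)\), and
\(\mathcal L=[L_1,\dotsc,L_j]\).
Adding the identities~\eqref{eq:update} yields
\[
H_jH_j^*-H_0H_0^*
=\mathcal L\mathcal K\mathcal L^*-\mathcal L\mathcal J^*-\mathcal J\mathcal L^*.
\]
The matrix \(\mathcal L\) consists of the trailing columns of \(W_j\),
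multiplied by \(\diag(T_1'^{-1},\dotsc,T_j'^{-1})\).
Hence \(\norm{\mathcal L}\le(4+\epsilon)(1+\epsilon)\), however large \(j\) is.
By~\eqref{eq:JK}, \(\norm{\mathcal J}_\fro=O(\sqrt k\,\rho)=O(\tau)\) and
\(\norm{\mathcal K}=O(\tau)\).
With~\eqref{eq:start} and~\eqref{eq:EH}, we conclude that
\begin{equation}
\label{eq:global}
\norm{E_j}\le\norm{H_jH_j^*-I}\le\omega_0+O(\tau).
\end{equation}
For large \(c\), the right-hand side is at most \(\omega\).

If \(j<p\), then \(p\ge2\), so \(\kappa\norm{E_j}\le\kappa\omega\le1\).
Let \(t=\kappa_0+2(j-1)\).
By~\eqref{eq:Tinv} and Lemma~\ref{lem:Z},
\[
\norm{T_j^{-1}}^2\le t^2+(1+\epsilon)^2\bigl(1+\norm{\bar Z_j}^2\bigr)
\le t^2+\tfrac43(2t+\omega t^2)\le t^2+4t\le(t+2)^2.
\]
The induction is complete, and~\eqref{eq:global} holds for \(0\le j\le p\).
Since \(\norm{\tilde V_p-\hat V_p}\le\epsilon\), the case \(j=p\)
gives~\eqref{eq:orth}.

\emph{The residual.}
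We return to the notation of step \(j\).
Lemma~\ref{lem:local} and Assumption~\ref{assump:G}(c), applied to
line~\ref{line:project}, give
\[
\norm{G[\hat S_j^*,\hat B^*]^*-H^*A_j}
=O(\rho)\norm{A_j}_\fro=O(\tau)\norm{A_j}.
\]
By Assumption~\ref{assump:qr}, the matrices \(\hat S_j\), \(\hat B\), and
\(\hat R_j\) then have norms \(O(\norm{A_j})\), and
\[
\norm{X\hat S_j+C\hat R_j-H^*A_j}=O(\tau)\norm{A_j}.
\]
Multiply by \(H\), and use \(\norm{HX-\hat V_{j-1}}\le\epsilon\)
and~\eqref{eq:QHC}.
The result is
\[
\norm{\hat V_{j-1}\hat S_j+\hat Q_j\hat R_j-HH^*A_j}=O(\tau)\norm{A_j},
\]
and~\eqref{eq:res} follows from~\eqref{eq:global}.

\emph{Orthogonality against \(V\).}
From~\eqref{eq:basic},~\eqref{eq:model}, and \(\tilde V^*C=-W^*C\) we obtain
\begin{equation}
\label{eq:VQ}
\tilde V^*\tilde Q_j=EZ+\Delta_1+\tilde V^*\Delta_2.
\end{equation}
By~\eqref{eq:induction}, both \(ET^{-1}\) and \(ET^{-*}\) have norm at most
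one.
If \(p=1\), substituting \(Z=T^{-1}W^*C+T^{-1}\Delta_1\) gives
\[
\norm{\tilde V_0^*\tilde Q_1}_\fro
\le(\delta+3\epsilon)\sqrt{3\kappa_0}\,\norm C_\fro+O(\sqrt k\,\sigma).
\]
Here \(\norm C_\fro^2\le17k/16\) and \(\sqrt{\kappa_0}\,\epsilon\le\sigma\).
Passing to the computed matrices costs \(O(\sqrt k\,\epsilon)\),
and~\eqref{eq:cross} follows.

Now let \(p\ge2\).
By~\eqref{eq:bars} and~\eqref{eq:VQ},
\[
\norm{\tilde V_{j-1}^*\tilde Q_j-E_{j-1}\bar Z_j}_\fro=O(\sqrt{k_j}\,\sigma).
\]
Let \(D_j\) consist of the first \(k_0\) rows of \(E_jT_j^{-*}\).
Formula~\eqref{eq:Tinv} shows that
\[
D_j=\bigl[D_{j-1},\
(\tilde V_{j-1}^*\tilde Q_j-E_{j-1}\bar Z_j)_{1:k_0,:}\,T_j'^{-*}\bigr].
\]
Thus \(D_p=[E_0T_0^{-*},\mathcal D]\) with
\(\norm{\mathcal D}_\fro=O(\sqrt k\,\sigma)\).
Put \(\tilde Q=[\tilde Q_1,\dotsc,\tilde Q_p]\).
The matrix \(\tilde V_0^*\tilde Q\) consists of the last \(k\) columns of
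\(D_pT_p^*\).
The upper right \(k_0\times k\) block of \(T_p^*\) is \(-X_0^*\tilde Q\), and
\(\norm{T_p}\le3\).
Therefore
\[
\norm{\tilde V_0^*\tilde Q}_\fro
\le\sqrt k\,\norm{E_0}\,\norm{T_0^{-*}X_0^*\tilde Q}+O(\sqrt k\,\sigma).
\]
Lemma~\ref{lem:Z}, applied to \((X_0,\tilde V_0)\) and \(\tilde Q\), gives
\(\norm{T_0^{-*}X_0^*\tilde Q}^2\le2\kappa_0+\omega\kappa_0^2\le3\kappa_0\).
As in the case \(p=1\), this implies~\eqref{eq:cross}.
\end{proof}

\end{document}
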